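# Tracking the Best Expert on Hellinger Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vovk's bound for tracking the best expert charges about $\ln(T/k)$ for locating each of $k$ switches among $T$ trials. We show that, in every game covered by that bound, $T$ can be replaced by the accumulated squared Hellinger distance between the experts exchanged at the switches. The constants $c(\beta)$ and $a(\beta)$ are unchanged, the extra cost is a constant per switch, and nothing about the experts need be known in advance. The new quantity never exceeds $T$ and can stay bounded as $T$ grows. For logarithmic loss the resulting cost of locating the switches is optimal to first order for every individual table of expert predictions, and the coefficient of the second-order term cannot be lowered below 1. No Bayesian mixture of expert sequences achieves this: on one pair of experts all such mixtures have regret at least $\frac12\ln T-\ln 2$, while ours is below 13.

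**Keywords:** on-line learning, prediction with expert advice, tracking the best expert, Hellinger distance

## 1. Introduction

A learner whose best adviser changes from time to time must find out whom to follow and when to change. This paper is about the cost of the second task.

Suppose there are $n$ experts, and let $E$ be a sequence of $T$ experts with $k$ switches. Vovk (1999, Theorem 2) applied the Aggregating Algorithm (AA) to a predictor who switches at a random rate and obtained, for any fixed $\epsilon\in\,]0,1[$,

$$\mathrm{Loss}_T(\mathrm{AA})\le c(\beta)\mathrm{Loss}_T(E)+a(\beta)\Big(\ln n+k\ln(n-1)+(k+\epsilon)\ln T+\ln\frac1{\epsilon\,\Gamma(k+\epsilon)}\Big),\tag{1}$$

where $\Gamma(\cdot)$ is the gamma function. The first two terms in the brackets pay for the names of the experts. The other two, roughly $k\ln(T/k)$ in all, pay for the switching times.

Many other priors on switching times have been studied; see Willems (1996), de Rooij and van Erven (2009), and the survey and new models of Koolen and de Rooij (2013). Their bounds involve the logarithm of a number of trials, either in total or between switches. For bounded losses, Variable Share (Herbster & Warmuth, 1998) and Theorems 3–5 of Vovk (1999) use $\mathrm{Loss}_T(E)$ instead, but on noisy data this also grows linearly. In terms of $n$, $k$ and $T$ alone, little can be gained: for logarithmic loss the worst-case regret is the logarithm of the number of competing sequences. Adamskiy et al. (2016) prove a related worst-case optimality result for Fixed Share.

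The worst case, however, has experts who contradict each other completely at every trial. When two experts make similar predictions, the exact moment of a switch between them is hard to detect, and we show that the learner need not pay for it. Our main result, Theorem 1, replaces $T$ in (1) by a *Hellinger time*, defined for every game, which depends only on the pairs of experts between which $E$ switches. Theorems 2 and 3 are matching lower bounds. Theorem 4 shows that no choice of prior on expert sequences gives the result, and Theorem 5 gives an efficient variant.

*Remark 1.* The closest earlier work bounds the minimax logarithmic regret of a class of predictors by its metric entropy (Opper & Haussler, 1999; Cesa-Bianchi & Lugosi, 2001; Jia, Polyanskiy, & Rakhlin, 2025). There the class and the horizon are given in advance, whereas here the predictions arrive on-line and the game is arbitrary. Several of our ingredients also have a history. Keeping weights above a floor goes back to Page (1954) and, for experts, to Littlestone and Warmuth (1994). Moustakides (2004) measures time by Kullback–Leibler divergence in change detection for diffusions. Dawid et al. (2011) hedge running maxima of capital processes. The estimate behind Theorem 2 follows the method of Haussler and Opper (1997).

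## 2. Aggregating algorithm

### 2.1. Protocol

A game consists of an outcome space $\Omega$, a prediction space $\Gamma$, and a loss function $\lambda:\Omega\times\Gamma\to[0,\infty]$. We keep the assumptions of Vovk (1999); in particular, $\Gamma$ is compact and $\lambda$ is continuous in its second argument. The loss need not be bounded or convex.

At trial $t$, Pool announces the predictions $\xi_t(1),\dots,\xi_t(n)$ of $n\ge2$ experts, Learner chooses $\gamma_t\in\Gamma$, and Reality chooses $\omega_t\in\Omega$. Every move may depend on all earlier ones. We write $\mathrm{Loss}_T$ for the loss over the first $T$ trials.

Fix $\beta\in\,]0,1[$ and put $p_\gamma(\omega):=\beta^{\lambda(\omega,\gamma)}$. The constant $c(\beta)$ is the infimum of those $c$ for which every probability distribution $P$ on $\Gamma$ admits $\delta\in\Gamma$ with

$$\lambda(\omega,\delta)\le c\log_\beta\int p_\gamma(\omega)\,P(\mathrm d\gamma)\quad\text{for all }\omega.$$

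We assume $c(\beta)<\infty$ and put $a(\beta):=c(\beta)/\ln\frac1\beta$.

### 2.2. Prices and Hellinger distance

Define the *price* of a function $f:\Omega\to[0,\infty[$ by

$$\|f\|:=\inf\Big\{\sum_jw_j\ :\ f\le\sum_jw_jp_{\gamma_j}\Big\},$$

where the infimum is over countable families $w_j\ge0$, $\gamma_j\in\Gamma$. The price is monotone, positively homogeneous and countably subadditive. Moreover, $\|p_\gamma\|\le1$ and $\sup f\le\|f\|$.

The *Hellinger distance* $H$ of the game is given by

$$H^2(\gamma,\gamma'):=\tfrac12\big\|(\sqrt{p_\gamma}-\sqrt{p_{\gamma'}})^2\big\|.$$

Since $(\sqrt p-\sqrt q)^2\le p+q$, we always have $H\le1$.

*Example.* In the *log-loss game*, $\Omega$ is finite, $\Gamma$ is the set of distributions on $\Omega$, and $\lambda(\omega,\gamma)=-\ln\gamma(\omega)$. We take $\beta=1/e$, so that $c(\beta)=a(\beta)=1$. Here $\|f\|=\sum_\omega f(\omega)$, and $H^2(\gamma,\gamma')=1-\sum_\omega\sqrt{\gamma(\omega)\gamma'(\omega)}$ is the usual squared Hellinger distance.

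In the *square-loss game*, $\Omega=\Gamma=[0,1]$ and $\lambda(\omega,\gamma)=(\omega-\gamma)^2$. We take $\beta=e^{-2}$, so that $c(\beta)=1$ and $a(\beta)=\frac12$ (see Vovk, 1999, Section 3.4). With $x=\ln(p/q)$ we have

$$(\sqrt p-\sqrt q)^2=(p+q)\Big(1-\frac1{\cosh(x/2)}\Big)\le(p+q)\frac{x^2}8.$$

Since $|\ln(p_\gamma/p_{\gamma'})|\le4|\gamma-\gamma'|$, this gives

$$H^2(\gamma,\gamma')\le2(\gamma-\gamma')^2.\tag{2}$$

### 2.3. Stochastic interpretation

A *capital process* starts from $W_0=1$. At trial $t$, after seeing Pool's move, it announces a nonnegative function on $\Omega$ of price at most $W_{t-1}$, and $W_t$ is the value of that function at $\omega_t$. For example, $\mathbf E\beta^{\mathrm{Loss}_t(\mathrm{SP})}$ is a capital process for every stochastic predictor SP who follows one of the experts at each trial.

By countable subadditivity, if Stochastic Predictor draws one of countably many capital processes at random, its expectation is again a capital process. The derandomization performed by the AA takes the following form.

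**Lemma 1.** *For every capital process, Learner has a strategy such that* $\mathrm{Loss}_T(\mathrm{Learner})\le a(\beta)\ln(1/W_T)$ *for all $T$.*

## 3. Tracking the best expert

### 3.1. Hellinger time

An *itinerary* with $k$ switches is a sequence $I=(i_0,\dots,i_k)$ of experts with $i_{l-1}\ne i_l$. A *schedule* is a sequence of integers $0=t_0\le t_1\le\dots\le t_k\le t_{k+1}=T$. Together they define the *compound expert* $E=e_1,\dots,e_T$ with $e_t=i_l$ for $t_l<t\le t_{l+1}$. Its loss is $\sum_t\lambda(\omega_t,\xi_t(e_t))$, and the *regret* against $E$ is Learner's loss minus this loss.

The $l$th switch has its own clock:

$$V_l(s,t):=\sum_{s<u\le t}h_{u,l},\qquad h_{u,l}:=H^2\big(\xi_u(i_{l-1}),\xi_u(i_l)\big).$$

Maximizing over all schedules $(s_l)$, put

$$V_T(I):=\max\sum_{l=1}^kV_l(s_{l-1},s_l),\qquad \Lambda_T(I):=\max\sum_{l=1}^k\ln\big(1+V_l(s_{l-1},s_l)\big).$$

We call $V_T(I)$ the *Hellinger time* of $I$. For $k\ge1$,

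$$V_T(I)\le T,\qquad\Lambda_T(I)\le k\ln\big(1+V_T(I)/k\big).$$

With two experts, $V_T(I)$ is simply $\sum_{t\le T}H^2(\xi_t(1),\xi_t(2))$. Experts outside the itinerary affect neither quantity.

### 3.2. Gradual switching

Our stochastic predictor will guess each switching time only to within one unit of its clock. During that unit he hedges all possible switching times at once. The tool is the following smooth substitute for the maximum of $x,\phi\ge0$:

$$M(x,\phi):=\begin{cases}x+\phi^2/x,&x>\phi,\\2\phi,&x\le\phi.\end{cases}$$

Raising $x$ to the floor $\phi$ does not change $M$. Since $M$ has no corner at $x=\phi$, the cost of hedging it is of second order in the disagreement between the experts.

A *plan* consists of an itinerary $I$ and integers $m_1,\dots,m_k\ge0$. It determines the times

$$s_0:=0,\qquad s_l:=\min\{s\ge s_{l-1}:V_l(s_{l-1},s)\ge m_l\},\tag{3}$$

with $\min\emptyset=\infty$. Whether $s_l=t-1$ is known before trial $t$.

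The capital process of a plan keeps weights $x_0,\dots,x_k$, multipliers $\rho_0,\dots,\rho_k$, and *gates* $1,\dots,k$, each open or closed. Put $z:=1/50$. At every moment the numbers $\phi_l$, $y_l$ and $\Phi$ are computed from the current state by

$$y_0:=x_0,\qquad \phi_l:=\begin{cases}zy_{l-1},&\text{gate $l$ open},\\0,&\text{gate $l$ closed},\end{cases}\qquad y_l:=M(x_l,\phi_l),\qquad\Phi:=\sum_{l=0}^k\rho_ly_l.$$

**Strategy 1** (following a plan). Start with $x_0=\frac12$, $x_1=\dots=x_k=0$, all $\rho_l=2$, and all gates closed.

AT EVERY TRIAL $t=1,2,\dots$:

1. For each $l\ge1$ with $s_l=t-1$, open gate $l$ and subtract $\frac14$ from $\rho_{l-1}$.
2. Replace each $x_l$, $l\ge1$, by $\max(x_l,\phi_l)$.
3. Read Pool's move, and close every open gate $l$ with $V_l(s_l,t)\ge1$.
4. For each gate $l$ still open, subtract $\frac34h_{t,l}$ from $\rho_{l-1}$.
5. Read $\omega_t$, multiply each $x_l$ by $\beta^{\lambda(\omega_t,\xi_t(i_l))}$, and put $W_t:=\Phi$.

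**Lemma 2.** *Strategy 1 is a capital process. If a compound expert $E$ with itinerary $I$ has a schedule satisfying $s_l\le t_l$ and $V_l(s_l,t_l)<1$ for $l=1,\dots,k$, then* $W_T\ge\frac12z^k\beta^{\mathrm{Loss}_T(E)}$.

Any number of gates may be open at the same time. It remains to choose the plan at random. Fix $\epsilon\in\,]0,1]$.

**Strategy 2.** Stochastic Predictor

1. chooses $k\ge0$ with probability $2^{-k-1}$;
2. chooses one of the $n(n-1)^k$ itineraries uniformly;
3. tosses a fair coin;
4. if heads, chooses $r\ge1$ with probability $\frac1{r(r+1)}$ and draws $m_1,\dots,m_k$ independently with $\mathbf P\{m_l=m\}=2^{-r}(1-2^{-r})^m$;
5. if tails, draws $m_1,\dots,m_k$ independently with $\mathbf P\{m_l\ge m\}=(1+\ln(1+m))^{-\epsilon}$;
6. follows the resulting plan by Strategy 1.

**Theorem 1.** *Let Learner derandomize Strategy 2 by Lemma 1. Then, for every $T$ and every compound expert $E$ whose itinerary $I$ has $k$ switches,*

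$$\mathrm{Loss}_T(\mathrm{Learner})\le c(\beta)\mathrm{Loss}_T(E)+a(\beta)\big(\ln n+k\ln(n-1)+\tau+7k+3\big).\tag{4}$$

*Here $\tau=0$ if $k=0$. Otherwise, with $V=V_T(I)$ and $\Lambda=\Lambda_T(I)$, $\tau$ is the smaller of*

$$k\ln\Big(1+\frac Vk\Big)+2\ln\Big(2+\log_2\Big(1+\frac Vk\Big)\Big)\tag{5}$$

*and*

$$\Lambda+(1+\epsilon)k\ln\Big(1+\frac\Lambda k\Big)+k\ln\frac1\epsilon.\tag{6}$$

For instance, suppose that in the square-loss game the experts used by $E$ differ by $O(t^{-1/2})$ at trial $t$, as estimates of the same regression function often do. By (2), $V=O(\ln T)$, so the leading cost of locating a switch falls from $\frac12\ln T$ to $\frac12\ln\ln T$. If the squared differences are summable, the regret is bounded for each $k$, even when the losses grow linearly.

*Remark 2.* When $V$ is of order $T$, bound (4) can exceed (1) by a constant per switch. Averaging our capital process with that of Vovk's stochastic predictor gives the smaller of (1) and (4), plus $a(\beta)\ln2$. Variable Share, or any other prior on expert sequences, can be included in the same way.

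### 3.3. Optimality

A *table* is an array of predictions $\xi_t(i)$, $t\le T$, $i\le n$, fixed before the game starts. The leading term of (6) is necessary for every table.

**Theorem 2.** *Fix a table and an itinerary $I$ with $k$ switches, both known to Learner.*

*(a) In the log-loss game, every strategy has regret at least $\Lambda_T(I)-2k$ for some outcome sequence and some compound expert with itinerary $I$.*

*(b) In the square-loss game, if the entries of the table lie in $[\frac12-\delta,\frac12+\delta]$ with $\delta<\frac12$, the same holds with the lower bound $\frac12(1-4\delta^2)(\Lambda_T(I)-4k)$.*

Part (a) and Theorem 1 with $\epsilon=1$ give the following comparison.

**Corollary 1.** *In the log-loss game, let $R$ be the minimax regret against the compound experts with itinerary $I$, $k\ge1$, for a learner who knows $I$ and the whole table. The strategy of Theorem 1 with $\epsilon=1$, which knows neither, has regret against them at most*

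$$R+2k\ln(3+R/k)+(k+1)\ln n+9k+3.$$

The term $(k+1)\ln n$ is needed. Let $n=2^j$, and in each of $k+1$ blocks of $j$ trials let the experts predict with certainty the $2^j$ binary strings. Some compound expert with at most $k$ switches then has zero loss, while Learner can be made to lose $(k+1)\ln n$. Here $\Lambda$ is only $O(k\ln\ln n)$.

The second term of (6) is also needed when the table is revealed on-line.

**Theorem 3.** *Let $k\ge1$, $n=k+1$, $I=(1,\dots,k+1)$, $\theta<1$ and $C\in\mathbb R$. In the binary log-loss game, no strategy guarantees regret at most*

$$\Lambda_T(I)+\theta k\ln\big(1+\Lambda_T(I)/k\big)+C$$

*for all $T$, all moves of Pool and Reality, and all compound experts with itinerary $I$.*

Finally, the gradual switching cannot be replaced by a better prior.

**Theorem 4.** *In the binary log-loss game with $T\ge2$, let two experts always give the outcome 1 the probabilities $\frac12-\frac1{2\sqrt T}$ and $\frac12+\frac1{2\sqrt T}$. For every prior on $\{1,2\}^T$, the corresponding Bayesian mixture has worst-case regret at least $\frac12\ln T-\ln2$ against the compound experts with at most one switch. The strategy of Theorem 1 with $\epsilon=1$ has regret less than 13 against them.*

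## 4. An explicit algorithm

Strategy 2 mixes infinitely many plans. A simple algorithm is available if the pairwise clocks are replaced by an average over the pool. Put

$$D_t(i):=\frac1n\sum_{j=1}^nH^2(\xi_t(i),\xi_t(j)),\qquad U_T(E):=\sum_{t=1}^TD_t(e_t)\le T.$$

The algorithm uses rates $1\ge\alpha_1\ge\alpha_2\ge\dots>0$ and floors $\zeta_t:=\alpha_t/(26n)$.

**Algorithm 1.** Set $W_0:=1$ and $x_i:=1/(2n)$ for $i=1,\dots,n$.

AT EVERY TRIAL $t=1,2,\dots$:

1. Let $(u_i)$ be the probability vector proportional to $(x_i-\zeta_t^2/x_i)$, or the uniform vector if all these numbers vanish.
2. Form the functions
$$q_i:=\frac{p_{\xi_t(i)}}{1+\alpha_tD_t(i)},\qquad\bar q:=\sum_iu_iq_i,\qquad f_t:=\bar q+\frac{\alpha_t}{6n}\sum_j\big(\sqrt{q_j}-\sqrt{\bar q}\big)^2.$$
3. Read $\omega_t$, put $W_t:=W_{t-1}f_t(\omega_t)$, and replace each $x_i$ by $\max\big(\zeta_t,\ x_iq_i(\omega_t)/f_t(\omega_t)\big)$.

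If $f_t(\omega_t)=0$, all experts have suffered infinite loss. The bounds are then void, and we keep $W$ at zero.

**Theorem 5.** *Algorithm 1 is a capital process. For $r=0,1,\dots$, give weight $\frac1{(r+1)(r+2)}$ to its copy with $\alpha_t=\max(2^{-r},t^{-2})$, and apply Lemma 1 to the mixture. Then, for every $T$ and every $E$ with $k$ switches, writing $U=U_T(E)$,*

$$\begin{aligned}\mathrm{Loss}_T(\mathrm{Learner})\le c(\beta)\mathrm{Loss}_T(E)+a(\beta)\Big(&(k+1)\ln n+k\ln\Big(1+\frac U{k+1}\Big)\\&+2\ln\big(2+\log_2(1+U)\big)+6k+5\Big).\end{aligned}$$

All copies with $2^r\ge t^2$ coincide up to trial $t$, so only $O(\ln(t+1))$ copies need be stored. In the log-loss game, all $D_t(i)$ can be computed from the single vector $\frac1n\sum_j\sqrt{\xi_t(j)}$, and Learner's prediction is obtained by normalization. Trial $t$ then takes $O(n|\Omega|\ln(t+1))$ operations on real numbers.

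## 5. Proofs

### 5.1. Preliminary results

**Proof of Lemma 1:** Let $\|f\|\le1$, so that $f\le1$. For $\eta>0$, the function $f/(1+\eta)$ lies below a probability mixture of functions $p_\gamma$. Hence the set of $\delta\in\Gamma$ satisfying

$$\lambda(\omega,\delta)\le(c(\beta)+\eta)\log_\beta\frac{f(\omega)}{1+\eta}\quad\text{for all }\omega$$

is nonempty. These sets are closed and shrink as $\eta\downarrow0$. By compactness they have a common point, whose loss is at most $a(\beta)\ln(1/f)$.

At trial $t$, Learner plays such a point for the announced function divided by $W_{t-1}$. The resulting bounds $a(\beta)\ln(W_{t-1}/W_t)$ telescope. If the capital reaches zero, it stays there and the claim is void. □

The function $M$ is positively homogeneous, nondecreasing in both arguments, and 2-Lipschitz in $\phi$. It satisfies $M(x,\phi)\ge M(x,0)=x$. We also need two estimates.

**Lemma 3.** *For $x\ge\phi>0$ and $q,b\ge0$,*

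$$M(xq,\phi b)\le\Big(x-\frac{\phi^2}x\Big)q+\frac{2\phi^2}xb+4\phi\big(\sqrt q-\sqrt b\big)^2,\tag{7}$$

$$\Big(\sqrt{M(xq,\phi b)}-\sqrt{qM(x,\phi)}\Big)^2\le2\phi\big(\sqrt q-\sqrt b\big)^2.\tag{8}$$

**Proof:** Put $\sigma:=\phi/x\le1$. Let $\phi\Delta$ be the left-hand side of (7) minus the first two terms on the right.

If $q>\sigma b$, then

$$\Delta=\frac{\sigma(q-b)^2}q\le\frac{(q-b)^2}{\max(q,b)}\le4\big(\sqrt q-\sqrt b\big)^2.$$

If $q\le\sigma b$, then $q\le b$, and we may assume $b>0$. The inequality between the arithmetic and geometric means gives

$$\begin{aligned}\Delta=2b-\frac q\sigma-\sigma(2b-q)&\le2b-2\sqrt{q(2b-q)}=\frac{2(b-q)^2}{b+\sqrt{q(2b-q)}}\\&\le\frac{2(b-q)^2}{b+\sqrt{qb}}\le4\big(\sqrt q-\sqrt b\big)^2.\end{aligned}$$

This proves (7).

For fixed $X\ge0$, the continuous function $w\mapsto\sqrt{M(X,w^2)}$ is $\sqrt2$-Lipschitz on $w\ge0$. Indeed, it equals $\sqrt2w$ when $w^2\ge X$, and for $w^2<X$ its derivative is

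$$\frac{2w^3}{X\sqrt{X+w^4/X}}\le\frac{\sqrt2w^2}X\le\sqrt2.$$

Taking $X=xq$ and comparing $w=\sqrt{\phi b}$ with $w=\sqrt{\phi q}$ gives (8). □

### 5.2. Proof of Lemma 2

Gate $l$ opens at most once, and the numbers $h_{t,l}$ charged in step 4 sum to less than 1. Hence $1\le\rho_l\le2$ throughout.

*Steps 1–3 do not increase $\Phi$.* Opening gate $l$ leaves $y_0,\dots,y_{l-1}$ unchanged. By the Lipschitz property of $M$, it raises $y_{l+j}$, $j\ge0$, by at most $(2z)^{j+1}y_{l-1}$. It therefore raises $\Phi$ by at most $\frac{4z}{1-2z}y_{l-1}\le\frac14y_{l-1}$, which the reduction of $\rho_{l-1}$ offsets. Step 2 changes no $y_l$. Step 3 can only lower the $\phi_l$ and $y_l$; in particular, $x_l\ge\phi_l$ still holds after it.

*Steps 4 and 5.* Let $x_l,\phi_l,y_l$ denote the values after step 3. Let $Y_l(\omega)$ be the value of $y_l$ after step 5 if the outcome is $\omega$. Write $p_l:=p_{\xi_t(i_l)}$ and

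$$S:=\sum_{l\text{ open}}y_{l-1}h_{t,l},\qquad d_l:=\max(\|Y_l\|-y_l,\,0).$$

Call $l\ge1$ *active* if $\phi_l>0$. Since $p_l\le1$, we have $Y_l\le y_l$ for all $l$. So a zero floor remains zero, and every inactive $l$, including $l=0$, has $Y_l=y_lp_l$ and $d_l=0$. Put $g_l:=0$ for inactive $l$, and

$$g_l:=\big\|\big(\sqrt{Y_{l-1}}-\sqrt{y_{l-1}p_l}\big)^2\big\|$$

for active $l$.

For active $l$ we have $Y_l=M(x_lp_l,\phi_lb)$ with $b=Y_{l-1}/y_{l-1}$ and $\phi_l=zy_{l-1}$. Thus (8) gives

$$\big\|\big(\sqrt{Y_l}-\sqrt{y_lp_l}\big)^2\big\|\le2zg_l,\tag{9}$$

and (9) is trivial for inactive $l$. Insert $\sqrt{y_{l-1}p_{l-1}}$ into the definition of $g_l$, and use $(v+w)^2\le2v^2+2w^2$ together with (9) for $l-1$. For active $l$ this gives

$$g_l\le4zg_{l-1}+4y_{l-1}h_{t,l}.\tag{10}$$

Next take prices in (7). The coefficients of $q$ and $b$ are nonnegative and sum to $y_l$, the coefficient of $b$ is at most $2zy_{l-1}$, and $\|b\|\le1+d_{l-1}/y_{l-1}$. For active $l$ we obtain

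$$d_l\le2zd_{l-1}+4zg_l.\tag{11}$$

By induction, all $g_l$ and $d_l$ are finite. Summing (10) and (11) over $l$ yields

$$\sum_ld_l\le\frac{4z}{1-2z}\sum_lg_l\le\frac{16z}{(1-2z)(1-4z)}S\le\frac38S.$$

Let $\rho_l$ and $\rho_l'$ be the multipliers before and after step 4. Then

$$\Big\|\sum_l\rho'_lY_l\Big\|\le\sum_l\rho_l'y_l+2\sum_ld_l\le\sum_l\rho_ly_l-\frac34S+\frac34S\le W_{t-1}.$$

Since initially $\Phi=1$, Strategy 1 is a capital process.

*Comparison with $E$.* Put $l(0):=0$ and $l(t):=\max\{l\le k:t_l<t\}$ for $t\ge1$, so that $e_t=i_{l(t)}$. We claim that after trial $t\le T$,

$$x_{l(t)}\ge\tfrac12z^{l(t)}\beta^{\mathrm{Loss}_t(E)}.$$

This holds for $t=0$. If $l(t-1)<l\le l(t)$, then $t_l=t-1$. Gate $l$ is open in step 2 of trial $t$, because $s_l\le t-1$ and $V_l(s_l,t-1)<1$. After that step, therefore, $x_l\ge zy_{l-1}\ge zx_{l-1}$. Multiplying these inequalities and applying step 5 proves the claim for $t$.

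Finally, $W_T\ge y_{l(T)}\ge x_{l(T)}$ and $l(T)\le k$. □

### 5.3. Proof of Theorem 1

Let $(t_l)$ be the schedule of $E$. For $l=1,\dots,k$ in turn, put $m_l:=\lfloor V_l(s_{l-1},t_l)\rfloor$ and define $s_l$ by (3). Inductively $s_{l-1}\le t_{l-1}\le t_l$, and hence $s_l\le t_l$. Furthermore,

$$m_l\le V_l(s_{l-1},s_l),\qquad V_l(s_l,t_l)=V_l(s_{l-1},t_l)-V_l(s_{l-1},s_l)<1.$$

So Lemma 2 applies to this plan. Since $(s_l)$ is a schedule,

$$\sum_lm_l\le V,\qquad\sum_l\ln(1+m_l)\le\Lambda.\tag{12}$$

Let $\pi$ be the conditional probability of $(m_1,\dots,m_k)$ given $k$ and either specified side of the coin. The expected capital of Strategy 2 is at least

$$2^{-k-1}\cdot\frac1{n(n-1)^k}\cdot\frac\pi2\cdot\frac12z^k\beta^{\mathrm{Loss}_T(E)}.$$

By Lemma 1, inequality (4) holds with $\ln\frac1\pi+k\ln100+\ln8$ in place of $\tau+7k+3$. This settles $k=0$. For $k\ge1$ it suffices to bound $\ln\frac1\pi$ by (5) plus $2k$ for heads, and by (6) plus $2k$ for tails.

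For heads, take $r:=1+\lfloor\log_2(1+V/k)\rfloor$, so that $1+V/k<2^r\le2(1+V/k)$. From $-\ln(1-2^{-r})\le1/(2^r-1)$ and (12),

$$\ln\frac1\pi\le\ln\big(r(r+1)\big)+k\ln2^r+\frac V{2^r-1}\le2\ln(r+1)+k\ln\Big(1+\frac Vk\Big)+(1+\ln2)k.$$

This is at most (5) plus $2k$.

For tails, put $w:=1+\ln(1+m)$ and $w':=1+\ln(2+m)$. Then $w'-w\ge\frac{\ln2}{1+m}$ and $w'\le(1+\ln2)w$. The probability of the value $m$ is therefore

$$\int_w^{w'}\epsilon v^{-1-\epsilon}\,\mathrm dv\ge\frac{\ln2}{(1+\ln2)^2}\cdot\frac\epsilon{(1+m)w^{1+\epsilon}}\ge\frac{e^{-2}\epsilon}{(1+m)w^{1+\epsilon}}.$$

By (12) and concavity, $\sum_l\ln(1+\ln(1+m_l))\le k\ln(1+\Lambda/k)$. Hence $\ln\frac1\pi$ is at most (6) plus $2k$. □

### 5.4. Proof of Theorem 2

(a) Let the schedule $(s_l)$ attain $\Lambda_T(I)$, and put $v_l:=V_l(s_{l-1},s_l)$. Build a grid in $[s_{l-1},s_l]$ as follows. Start at $s_{l-1}$, and add a point each time the clock $V_l$ has advanced by at least 2 since the previous point. Each gap has clock length less than 3, and the remainder has clock length less than 2. So the number $N_l$ of grid points is at least $(1+v_l)/3$.

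Choosing each $t_l$ from the $l$th grid gives $N=\prod_lN_l$ schedules. Each resulting compound expert $E$ defines a product distribution $P_E$ on $\Omega^T$. Suppose $E$ and $E'$ use the grid points numbered $j_l$ and $j_l'$. They differ only between their $l$th switching times, $l=1,\dots,k$, where one follows $i_{l-1}$ and the other $i_l$. Hence

$$A(E,E'):=\sum_{\omega\in\Omega^T}\sqrt{P_E(\omega)P_{E'}(\omega)}=\prod_t\big(1-H^2(\xi_t(e_t),\xi_t(e_t'))\big)\le\prod_le^{-2|j_l-j_l'|},$$

and so $\sum_{E'}A(E,E')\le(\coth1)^k$.

Draw $E$ uniformly, and draw the outcomes from $P_E$. Their marginal distribution is $\bar P=\frac1N\sum_{E'}P_{E'}$. By Jensen's inequality,

$$\mathbf E\ln\frac{N\bar P}{P_E}\le2\,\mathbf E\ln\sum_{E'}\sqrt{\frac{P_{E'}}{P_E}}\le2k\ln\coth1.$$

A strategy for Learner is a distribution $Q$ on $\Omega^T$, and $\mathbf E\ln(\bar P/Q)\ge0$. The expected regret therefore satisfies

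$$\mathbf E\ln\frac{P_E}Q\ge\ln N-2k\ln\coth1\ge\Lambda_T(I)-k(\ln3+2\ln\coth1)\ge\Lambda_T(I)-2k.\tag{13}$$

(b) Read each entry of the table as the probability of the outcome 1 in the binary log-loss game, and let $\Lambda'$ be the value of $\Lambda_T(I)$ in that game. The squared Hellinger distance between Bernoulli distributions is at least $\frac12(\gamma-\gamma')^2$. By (2), $\Lambda'\ge\Lambda_T(I)-k\ln4$.

Draw $E$ and binary outcomes as in (a). The expected square-loss regret is $\sum_t\mathbf E(\gamma_t-\xi_t(e_t))^2$. It does not increase if $\gamma_t$ is truncated to $[\frac12-\delta,\frac12+\delta]$. On that interval the second derivative of the negative binary entropy is at most $4/(1-4\delta^2)$, so

$$(\gamma-\xi)^2\ge\tfrac12(1-4\delta^2)\,\mathrm{KL}(\xi\,\|\,\gamma).$$

The expected sum of these Kullback–Leibler divergences is $\mathbf E\ln(P_E/Q)$, where $Q$ is defined by the truncated predictions. By (13), it is at least $\Lambda'-2k\ge\Lambda_T(I)-4k$. □

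### 5.5. Proof of Theorem 3

We may assume $\theta\ge0$. Pool plays in $k$ phases. In phase $l$, experts $1,\dots,l$ predict 0 with certainty and the others predict 1 with certainty. The phase ends with the first outcome 1.

On the outcome sequence $0^{m_1}1\cdots0^{m_k}1$, a compound expert with itinerary $I$ has zero loss. The clock $V_l$ runs only in phase $l$, so $\Lambda_T(I)=\sum_l\ln(2+m_l)$.

These sequences form a prefix-free set, so the probabilities that Learner assigns to them sum to at most 1. Summing the supposed guarantee over $0\le m_1,\dots,m_k<N$ gives

$$1\ge e^{-C}\big(1+\ln(N+1)\big)^{-\theta k}\Big(\sum_{m=0}^{N-1}\frac1{2+m}\Big)^k.$$

The right-hand side tends to infinity with $N$, a contradiction. □

### 5.6. Proof of Theorem 4

Put $\delta:=1/(2\sqrt T)$ and $\kappa:=(1-2\delta)/(1+2\delta)$. For $s=0,\dots,T$, let $\omega^s:=0^s1^{T-s}$, and let $E_s$ follow the first expert for $s$ trials and the second afterwards. For any $E\in\{1,2\}^T$,

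$$P_E(\omega^s)/P_{E_s}(\omega^s)=\kappa^{\mathrm{dist}(E,E_s)},$$

where dist is the Hamming distance. If $E_{s^*}$ is the nearest of the $E_s$ to $E$, the triangle inequality gives $\mathrm{dist}(E,E_s)\ge|s-s^*|/2$. Hence

$$\sum_{s=0}^T\frac{P_E(\omega^s)}{P_{E_s}(\omega^s)}\le\frac{1+\sqrt\kappa}{1-\sqrt\kappa}\le\frac1\delta.$$

The same bound holds with any mixture $Q$ of the $P_E$ in the numerator. So, for some $s$,

$$\ln\frac{P_{E_s}(\omega^s)}{Q(\omega^s)}\ge\ln\big((T+1)\delta\big)\ge\tfrac12\ln T-\ln2.$$

On the other hand, $H^2=1-\sqrt{1-4\delta^2}\le1/T$ at every trial, so $\Lambda\le\ln2$ for $k=1$. By (4) and (6), our regret is at most $2\ln2+2\ln(1+\ln2)+10<13$. □

### 5.7. Proof of Theorem 5

Fix a trial and omit its index. Write $p_i:=p_{\xi(i)}$, $H_{ij}:=H(\xi(i),\xi(j))$ and $\theta_i:=1/(1+\alpha D(i))$.

*The price of $f$.* Optimizing $(v+w)^2\le v^2/\sigma+w^2/(1-\sigma)$ over $\sigma\in\,]0,1[$ after taking prices shows that $v\mapsto\|v^2\|^{1/2}$ satisfies the triangle inequality. So does $H$, and Minkowski's inequality gives $|\sqrt{D(i)}-\sqrt{D(j)}|\le H_{ij}$. The function $w\mapsto\sqrt{1+\alpha w^2}$ is 1-Lipschitz, and therefore

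$$\big|\sqrt{\theta_i}-\sqrt{\theta_j}\big|=\sqrt{\theta_i\theta_j}\,\big|\theta_i^{-1/2}-\theta_j^{-1/2}\big|\le\sqrt{\theta_i}\,H_{ij}.$$

From the identity $\sqrt{q_i}-\sqrt{q_j}=\sqrt{\theta_i}(\sqrt{p_i}-\sqrt{p_j})+(\sqrt{\theta_i}-\sqrt{\theta_j})\sqrt{p_j}$ we obtain

$$\big\|(\sqrt{q_i}-\sqrt{q_j})^2\big\|\le(\sqrt2+1)^2\theta_iH_{ij}^2\le6\theta_iH_{ij}^2.$$

Since $(\sqrt q-\sqrt b)^2$ is convex in $b$,

$$\|f\|\le\sum_iu_i\Big(\theta_i+\frac\alpha{6n}\sum_j6\theta_iH_{ij}^2\Big)=\sum_iu_i\theta_i\big(1+\alpha D(i)\big)=1.$$

Thus Algorithm 1 is a capital process.

*An invariant.* We show that at the start of every trial,

$$x_i\ge\zeta\ \text{ for all }i,\qquad\sum_iM(x_i,\zeta)\le1.\tag{14}$$

This holds initially and survives a decrease of $\zeta$. Assume (14), evaluate all functions at the actual outcome, and put $G:=\sum_j(\sqrt{q_j}-\sqrt{\bar q})^2$. By (7) and the definition of $\bar q$,

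$$\sum_iM(x_iq_i,\zeta\bar q)\le\bar q\sum_iM(x_i,\zeta)+4\zeta G\le\bar q+\tfrac{24}{26}(f-\bar q).$$

Replacing $\zeta\bar q$ by $\zeta f$ raises the left-hand side by at most $2n\zeta(f-\bar q)\le\frac2{26}(f-\bar q)$. Hence $\sum_iM(x_iq_i/f,\zeta)\le1$. Raising the weights to $\zeta$ does not change this sum, so (14) is preserved.

*The loss bound.* By (14), the weights never exceed 1. Consider a run of trials on which $E$ follows expert $i$. The product of $q_i(\omega_t)/f_t(\omega_t)$ over the run is at most the reciprocal of $x_i$ at its start. That reciprocal is $2n$ for the first run and at most $1/\zeta_T$ for each of the others. Therefore

$$\ln\frac{\beta^{\mathrm{Loss}_T(E)}}{W_T}\le\ln(2n)+k\ln\frac{26n}{\alpha_T}+\sum_{t=1}^T\alpha_tD_t(e_t).$$

Take the copy with $r:=\lfloor\log_2(1+U/(k+1))\rfloor$. For it, $1/\alpha_T\le1+U/(k+1)$, and the last sum is at most

$$2^{-r}U+\sum_{t\ge1}t^{-2}\le2(k+1)+1.65.$$

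The weight of this copy adds at most $2\ln(r+2)$. Since $\ln26+2<6$ and $\ln2+3.65<5$, Lemma 1 completes the proof. □

## 6. Further research

### 6.1. Optimality

Our upper and lower bounds differ by constants per switch that we have not optimized. For games other than log loss, Theorem 1 need not be optimal for each table, because a particular pair of experts may permit a higher learning rate than the game as a whole. For square loss, Theorem 2 gives the exact coefficient only in the limit of predictions near $\frac12$. The optimal cost for each table in a general game remains to be found.

### 6.2. Computational efficiency

The averaged clock of Algorithm 1 runs whenever any expert disagrees with the current one, even an expert that $E$ never uses. We do not know whether the pairwise bound of Theorem 1 can be attained in time polynomial in $n$ and $\ln t$ per trial.
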